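# Near-Optimal Randomized Smoothing Certificates for Every Permutation Group

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_\infty$ radius that black-box randomized smoothing can certify decays with the square root of the input dimension. Knowing that a model is invariant yields stronger certificates, but it has been unclear which invariances help and by how much. We answer this question for every permutation group, optionally combined with Euclidean isometries. Suppose that smoothing may move each coordinate by $\delta$, and that the group has $2^H$ orbits on inputs quantized at that scale. Then the best radius over all smoothing distributions is $\delta/\sqrt H$, up to logarithmic factors and a constant change of scale. For permutation groups the law also holds locally, with one scheme being near-optimal around every input. Thus graph isomorphisms and image shifts leave the curse of dimensionality intact, sets escape it, and sets of sets halve its exponent. The main step is a new inequality for finite groups: a group with many orbits on colorings has a coloring whose stabilizer has many orbits on points.

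## 1 Introduction

Randomized smoothing [3, 4] gives provable robustness guarantees for arbitrary classifiers. This generality has a price. On inputs with $N$ coordinates, noise of size $\delta$ per coordinate certifies an $\ell_\infty$ radius of only $O(\delta/\sqrt N)$ [5, 6, 7].

Classifiers for point clouds, graphs and images are not arbitrary, since they are often invariant under a known group. Schuchardt and Günnemann [1] proposed *gray-box* certificates that use this knowledge. They derived tight certificates for translations and rotations under Gaussian noise, and observed that in practice these add little to the orbit of the black-box certified region. They left open tight certificates for permutations, as well as the invariances of graphs and images.

Their findings could reflect the choice of group, the choice of noise, or a limit of the whole approach. We therefore ask: *Given a group, what is the largest radius that any smoothing distribution can certify for its invariant classifiers?*

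We first construct a certificate whose radius depends on the number of orbits near the input. Our main result is that no smoothing distribution does substantially better, for any permutation group and around any input. This does not follow from a packing argument, because a large set of well-separated inputs can be perfectly easy to certify. We show that if a permutation group has many orbits, then its invariant classifiers contain a high-dimensional certification problem with no symmetry at all.

We contribute

- a gray-box certificate for arbitrary permutation groups (Theorem 1),
- a converse that matches it for every group and around every input (Theorem 2), and its extension to Euclidean isometries (Theorem 4),
- the inequality for permutation groups on which the converse rests (Theorem 3).

## 2 Related work

**Gray-box certificates.** The closest work is [1], whose notion of a tight certificate we adopt. It was followed by a framework for equivariant tasks [2]. Neither paper optimizes over smoothing distributions or bounds what such an optimization could achieve. Subsampling yields certificates for point clouds [10], but it can change the prediction of a classifier that is robust to all small displacements. We consider distributions that preserve such predictions.

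**Limits of randomized smoothing.** The bounds in [5, 6, 7] concern additive noise, and [8] treats Gaussian noise with input-dependent variance. Their worst-case classifiers need not be invariant, so they do not constrain gray-box certificates. Another way around them is to measure more than one prediction probability [9], which we do not consider.

**Permutation groups.** Cameron, Neumann and Saxl [17] and Seress [18] determined which primitive groups have a subset with trivial stabilizer. Babai and Pyber [19] bounded the number of orbits on subsets from below in terms of alternating composition factors. We need an upper bound on this number in terms of stabilizers, valid for all groups, and know of no earlier one. Our recursion over orbits and blocks follows the pattern of Luks [20], and the commutator argument in Lemma 3 is classical [21].

**Probabilistic tools.** Theorem 1 combines known techniques: duality with reversible Markov chains [13], their decomposition into two martingales [14], their use on group quotients [15], and entropy increments [16]. Lemma 1 is a fingerprinting argument in the style of [11, 12].

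## 3 Background

### 3.1 Randomized smoothing

Inputs are matrices $X\in\mathbb R^{N\times D}$, and clean inputs lie in $\mathbb X=[0,1]^{N\times D}$. We write $\|X\|_\infty$ for the largest absolute entry and TV for total variation distance. Logarithms have base 2.

A *smoothing scheme* $\mu$ assigns a distribution $\mu_X$ on $\mathbb R^{N\times D}$ to each input. The dependence on $X$ is arbitrary. For a measurable base classifier $g$, let $p_{X,y}=\Pr_{Z\sim\mu_X}[g(Z)=y]$. The smoothed classifier returns the most likely class, so it predicts $y^*$ at $X'$ whenever $p_{X',y^*}>1/2$.

### 3.2 Group invariance

The group $S(N)$ permutes rows, and the Euclidean group $E(D)$ applies one isometry to all rows. A classifier is *$T$-invariant* if it is constant on the orbits of $T\le S(N)\times E(D)$.

Throughout, $G$ is an arbitrary subgroup of $S(N)$. With $D=1$ this covers every symmetry that permutes coordinates. For weighted graphs on $n$ nodes, for example, $N=\binom n2$ and $G$ consists of the node relabelings.

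### 3.3 Colorings and blocks

Let $\Gamma$ be a permutation group on a finite set $\Omega$, and let $\operatorname{orb}(\Gamma)$ be its number of orbits on $\Omega$. A *$q$-coloring* is a map $\chi:\Omega\to\{1,\dots,q\}$. Subscripts denote stabilizers. For instance, $\Gamma_{\chi,A}$ consists of the elements that preserve both the coloring $\chi$ and the set $A$.

A *block system* of a transitive group is an invariant partition of $\Omega$. The group is *primitive* if it has only the two trivial block systems. We use the following result.

**Fact (Seress [18]).** *A primitive group on $n>32$ points that does not contain the alternating group $\mathrm{Alt}(n)$ has a subset whose setwise stabilizer is trivial.*

## 4 Problem setting

A scheme that ignores its input certifies every radius. We rule this out by requiring that smoothing preserve predictions which already have margin $\delta$.

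**Definition 1 (Faithfulness).** A scheme is *$\delta$-faithful for $T$* if $p_{X,y^*}\ge0.99$ whenever $X\in\mathbb X$ and $g$ is a $T$-invariant classifier that equals $y^*$ on $\{Z:\|Z-X\|_\infty\le\delta\}$.

For example, Gaussian noise with $\sigma=\delta/\sqrt{2\ln(200ND)}$ is $\delta$-faithful for every group.

**Definition 2 (Tight radius).** $R_T(\mu,X)$ is the supremum of all $r$ such that, for every $T$-invariant classifier,
$$p_{X,y^*}\ge0.9\ \text{ and }\ \|X'-X\|_\infty\le r\quad\Longrightarrow\quad p_{X',y^*}>\tfrac12 .$$

This is the $\ell_\infty$ radius of the tight gray-box certificate in the sense of [1], at prediction probability $0.9$.

Our results are stated in terms of orbit counts. Fix $\delta\in(0,1]$ and divide $[0,1]^D$ into $q=\lceil2/\delta\rceil^D$ equal cubic cells. Their side length lies in $[\delta/3,\delta/2]$. An input is *quantized* if each row is the center of a cell. Quantized inputs thus correspond to $q$-colorings of the rows.

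**Definition 3 (Orbit entropy).** $H$ is the logarithm of the number of $G$-orbits of quantized inputs. For $X\in\mathbb X$, $H(X)$ is the logarithm of the number of those orbits that have a member within $\ell_\infty$ distance $2\delta$ of $X$.

We have $1\le H(X)\le H\le N\log q$. Burnside's lemma gives the explicit formula
$$2^H=\frac1{|G|}\sum_{\pi\in G}q^{\operatorname{cycles}(\pi)}.$$

## 5 Orbit-counting gray-box certificates

We first show that orbit entropy can take the place of dimension (proof in Appendix A).

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $G\le S(N)$ and $\delta\in(0,1]$, there is a scheme $\mu$ such that, for all $X\in\mathbb X$, every sample from $\mu_X$ lies within $\ell_\infty$ distance $\delta$ of $X$, and*
$$p_{X',y^*}\ \ge\ p_{X,y^*}-0.01-\frac{C\sqrt{H(X)\log(Nq)}}{\delta}\,\|X'-X\|_\infty$$
*for all $X'$ and all $G$-invariant classifiers. In particular, $\mu$ is $\delta$-faithful and*
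$$R_G(\mu,X)\ \ge\ \frac{\delta}{3C\sqrt{H(X)\log(Nq)}}.$$

**Certificate parameters.** The scheme depends only on $G$, $D$ and $\delta$. Its radius adapts to the input and is larger where fewer orbits are nearby.

## 6 Tightness for every group

For $m\ge1$ put
$$L(m)=a\,\log(2m)\,\log q,$$
where $a$ is the absolute constant from Theorem 3 below. Our main result is the following converse (proof in Appendix B).

**Theorem 2.** *Let $G\le S(N)$, $\delta\in(0,1]$ and $X\in\mathbb X$. For every scheme $\mu$ that is $(\delta/1000)$-faithful for $G$, there is an $\tilde X\in\mathbb X$ with $\|\tilde X-X\|_\infty\le3\delta$ and*
$$R_G(\mu,\tilde X)\ \le\ \delta\sqrt{\frac{L(N)}{H(X)}}.$$

For fixed $\delta$ and $D$, the radii in Theorems 1 and 2 differ by a factor $O(\log N)$. Passing to a nearby input is necessary, since a scheme could be tailored to $X$ by mapping a whole ball around it to one point.

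### 6.1 Methodology

Suppose the rows of an input are placed at well-separated locations according to a coloring $\psi$. An invariant classifier can then identify each orbit of the stabilizer $G_\psi$ as a set of rows. If there are $k$ such orbits, moving them independently produces a $k$-dimensional family of inputs on which invariance is no restriction. The usual curse of dimensionality applies to this family.

We therefore need a coloring with many stabilizer orbits. Giving each row its own color is not an option, because there is room for only $O(q)$ separated locations. We allow each of the $q$ colors to be split into $48$.

**Definition 4.** Let $\Gamma$ act on $\Omega$, let $\chi$ be a $q$-coloring, and let $\xi$ be a uniformly random $24$-coloring of $\Omega$. Define
$$k(\Gamma,\chi)=\max_{A\subsetneq\Omega}\ \mathbb E_\xi\big[\operatorname{orb}(\Gamma_{\chi,A,\xi})\big].$$
We call $A$ a *marking*.

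The value $k(\Gamma,\chi)$ lies in $[1,|\Omega|]$ and depends only on the orbit $[\chi]$. The next theorem says that few orbits have a small value (proof in Appendix C).

**Theorem 3.** *There is an absolute constant $a$ such that, for every $q\ge2$ and every permutation group $\Gamma$ whose orbits on $\Omega$ have size at most $m$,*
$$\sum_{[\chi]}2^{-L(m)\,k(\Gamma,\chi)}\ \le\ 1,\tag{1}$$
*where the sum is over the $\Gamma$-orbits of $q$-colorings.*

In particular, every $G\le S(N)$ has a $48q$-coloring whose stabilizer has at least $H/L(N)$ orbits. The factor $\log N$ cannot be removed: for $G=S(N)$ and fixed $q$, we have $H=\Theta(\log N)$, while every such stabilizer has at most $48q$ orbits.

### 6.2 Rotation and translation invariance

Let $r^*(T,\delta)$ be the supremum of $\inf_{X\in\mathbb X}R_T(\mu,X)$ over all schemes that are $\delta$-faithful for $T$. Adding Euclidean isometries does not change the law for this optimal radius (proof in Appendix D).

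**Theorem 4.** *There is a constant $C_D$, depending only on $D$, such that for all $N\ge D+3$, all $\delta\in(0,1]$ and all groups $G\le T\le G\times E(D)$ with $G\le S(N)$,*
$$r^*(T,\delta)\ \ge\ \frac{\delta}{C_D\sqrt{H\log(Nq)}}\qquad\text{and}\qquad r^*(T,\delta/C_D)\ \le\ C_D\,\delta\sqrt{\frac{L(N)}{H}}.$$

**Connection to expressivity.** The number $2^H$ is the VC dimension of the class of all $G$-invariant binary classifiers on quantized inputs. Up to the factors above, a symmetry improves the certified radius only by reducing the logarithm of this dimension.

### 6.3 Graphs, images and sets

Fix $D$ and a sufficiently small $\delta$, and let $N$ grow. Theorem 4 gives the following radii, up to factors polylogarithmic in $N$.

| Invariance | $H$ | Optimal radius |
|---|---|---|
| None, or Euclidean isometries only | $\Theta(N)$ | $N^{-1/2}$ |
| Cyclic shifts, flips and quarter turns of images | $\Theta(N)$ | $N^{-1/2}$ |
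| Isomorphism of weighted graphs, $N=\binom n2$ | $\Theta(N)$ | $N^{-1/2}$ |
| Sets nested to a fixed depth $t\ge2$, $N=n^t$ | $\Theta(n^{t-1}\log n)$ | $N^{-(t-1)/(2t)}$ |
| Permutations within $m$ classes of equal size | $\Theta(m\log(2N/m))$ | $m^{-1/2}$ |
| All permutations | $\Theta(\log N)$ | $1$ |

The first three rows use $H\ge N\log q-\log|G|$. The others use that there are $\binom{n+s-1}{n}$ multisets of size $n$ over $s$ symbols.

For graphs and images the obstruction is present everywhere. At least $2^N$ quantized inputs lie within distance $2\delta$ of any $X\in\mathbb X$, so $H(X)\ge N-\log|G|$. By Theorem 2, a permutation group of order $2^{o(N)}$ cannot lift the curse of dimensionality on any ball of radius $3\delta$.

## 7 Limitations and broader impact

Our bounds match only up to logarithmic factors and a constant change in the faithfulness scale. That change can matter for groups whose orbit count grows very quickly with $q$. The constants are large, and the scheme in Theorem 1 comes from a minimax argument, so we do not claim that it can be sampled efficiently. Theorem 3 depends on the classification of finite simple groups through [18]. We do not treat general linear groups, or faithfulness measured in the Frobenius norm.

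**Broader impact.** The results indicate where work on invariance-aware noise can pay off. Polynomial gains are possible for sets and hierarchies. In our setting, such gains for graphs and images require knowledge about the model beyond its invariance.

## 8 Conclusion

Up to the factors stated above, the value of a permutation symmetry for $\ell_\infty$ certification by randomized smoothing is determined by its number of orbits. The logarithm of this number replaces the input dimension in both the certificate and the impossibility result. Finding efficient schemes that attain this radius remains open.

## A Proof of Theorem 1

**Discretization.** Let $\tau=\lceil4\cdot10^5N\log q\rceil$. Let $\varepsilon$ be the largest reciprocal of an integer that satisfies
$$4ND\exp\!\big(-\delta^2/(256\tau\varepsilon^2)\big)\le1/\tau .\tag{2}$$
Then $\varepsilon\le\delta/4$. Since $D\le\log q$, we also have $1/\varepsilon=O(\sqrt{\tau\log(Nq)}/\delta)$.

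Let $V\subset\mathbb X$ be the grid of mesh $\varepsilon$, and call $u,v\in V$ *neighbors* if $\|u-v\|_\infty\le\varepsilon$. For $v\in V$, define the following.

- $\omega(v)$ is the orbit obtained by moving each row to the center of its cell, with a fixed rule for ties. This moves $v$ by at most $\delta/4$.
- $\mathcal O(v)$ is the set of orbits of quantized inputs that have a member within distance $3\delta/4$ of $v$.
- $h(v)=1+\log|\mathcal O(v)|$.

Let $\mathcal M$ be the set of $G$-invariant maps $\nu$ that assign to each $v$ a distribution $\nu(v)$ on $\mathcal O(v)$. We claim that some $\nu\in\mathcal M$ satisfies
$$\operatorname{TV}(\nu(u),\nu(v))^2\le\frac{10\,(h(u)+h(v))}{\tau}\quad\text{for all neighbors }u,v.\tag{3}$$

**Duality.** The set $\mathcal M$ is compact and convex, and the left side of (3) is continuous and convex in $\nu$. By the minimax theorem, it suffices to find, for each distribution $w$ on pairs of neighbors, a $\nu$ that satisfies (3) on average over $w$.

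Both sides of (3) are invariant under $G$ and under exchanging $u$ and $v$, so we may assume that $w$ is too. Then $w$ is the law of $(W_0,W_1)$ for a stationary reversible Markov chain $(W_t)$ whose transitions commute with $G$. Outside the support of this chain, let $\nu(v)$ be the point mass at $\omega(v)$.

**Displacement.** Let $f$ be one coordinate, and put
$$F_s=f(W_s)-\mathbb E[f(W_s)\mid W_{s-1}],\qquad F'_s=f(W_s)-\mathbb E[f(W_s)\mid W_{s+1}].$$
Reversibility gives $f(W_{s+1})-f(W_{s-1})=F_{s+1}-F'_{s-1}$. Summing over odd $s<2j$ expresses $f(W_{2j})-f(W_0)$ as the difference of a forward and a backward martingale. Each has $j$ increments bounded by $2\varepsilon$.

Apply Azuma's inequality at level $\delta/8$ to both martingales, and take a union bound over coordinates. An odd time costs one further step of size $\varepsilon\le\delta/4$. By (2),
$$\Pr\big[\|W_t-W_0\|_\infty>\delta/2\big]\le1/\tau\qquad(t\le\tau).$$
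Hence $\omega(W_t)\in\mathcal O(W_0)$ except with probability $1/\tau$.

**Entropy.** Let $\nu_t(v)$ be the law of $\omega(W_t)$ given $W_0=v$, and let $e_t$ be the conditional Shannon entropy of $\omega(W_t)$ given $W_0$. Then $e_0=0$. Distinguishing whether $\omega(W_\tau)\in\mathcal O(W_0)$ gives
$$e_\tau\le\mathbb E\,h(W_0)+\frac{N\log q}{\tau}\le2\,\mathbb E\,h(W_0).$$
By stationarity, the Markov property and Pinsker's inequality,
$$e_{t+1}-e_t=\mathbb E\,\mathrm{KL}\big(\nu_t(W_1)\,\|\,\nu_{t+1}(W_0)\big)\ \ge\ \mathbb E\operatorname{TV}\big(\nu_t(W_1),\nu_{t+1}(W_0)\big)^2 .$$

Define $\nu(v)$ from $\frac1\tau\sum_{t=0}^{\tau-1}\nu_t(v)$ by moving all mass outside $\mathcal O(v)$ to $\omega(v)$. Then $\nu\in\mathcal M$, and the moved mass $\eta(v)\le1$ satisfies $\mathbb E\,\eta(W_0)\le1/\tau$. Shifting the time index by one costs at most $1/\tau$, so
$$\operatorname{TV}(\nu(W_0),\nu(W_1))\le\eta(W_0)+\eta(W_1)+\frac1\tau+\frac1\tau\sum_{t=0}^{\tau-1}\operatorname{TV}\big(\nu_t(W_1),\nu_{t+1}(W_0)\big).$$
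The expected square of the right side is at most $4(2/\tau+1/\tau^2+e_\tau/\tau)\le20\,\mathbb E\,h(W_0)/\tau$. This proves (3).

**The scheme.** Given an input, clip it to $\mathbb X$ and round each entry to obtain $v\in V$. Draw an orbit from $\nu(v)$ and return a member within distance $3\delta/4$ of $v$. For $X\in\mathbb X$, the output is within distance $\delta$ of $X$.

Let $r=\|X'-X\|_\infty$. The claimed bound is trivial for $r>\delta$ once $C\ge1$, so assume $r\le\delta$. The grid points of $X$ and $X'$ are joined by a path of at most $r/\varepsilon+1$ neighbor steps that stays within distance $5\delta/4$ of $X$. Along this path, $h\le1+H(X)\le2H(X)$.

An invariant classifier depends only on the sampled orbit. Therefore (3) gives
$$|p_{X,y^*}-p_{X',y^*}|\le\Big(\frac r\varepsilon+1\Big)\sqrt{\frac{40H(X)}{\tau}}\le\frac{C\,r\sqrt{H(X)\log(Nq)}}{\delta}+0.01 .\qquad\square$$

## B Proof of Theorem 2

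We first show that any $k$ degrees of freedom which an invariant map can read off limit the radius.

**Lemma 1.** *Let $X(u)\in\mathbb X$, for $u\in[0,1]^k$, satisfy $\|X(u)-X(u')\|_\infty\le\ell\|u-u'\|_\infty$. Let $\beta:\mathbb R^{N\times D}\to\{\pm1\}^k$ be a measurable $T$-invariant map such that*
$$\beta_j(Z)=2u_j-1\quad\text{whenever }u_j\in\{0,1\}\text{ and }\|Z-X(u)\|_\infty\le\delta'.$$
*Then every scheme that is $\delta'$-faithful for $T$ has $R_T(\mu,X(u))\le60\ell/\sqrt k$ for some $u$.*

*Proof.* If $k<1600$, use the classifier $\beta_1$. By faithfulness, it predicts $+1$ with probability at least $0.99$ at $X(1,\dots,1)$ and at most $0.01$ at $X(0,\dots,0)$. The radius is thus at most $\ell\le40\ell/\sqrt k$.

Otherwise let $M=\lfloor\sqrt k/20\rfloor-1\ge\sqrt k/60$. Draw $u\in\{0,\frac1M,\dots,1\}^k$ and $s\in\{\pm1\}^k$ uniformly and independently. Let $u'$ be $u+s/M$ clipped to $[0,1]^k$. Consider the invariant classifier that predicts $y^*$ exactly when $\langle\beta(Z),s\rangle\le10\sqrt k$.

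**Clean input.** A sample $Z\sim\mu_{X(u)}$ is independent of $s$. Chebyshev's inequality gives $\mathbb E[1-p_{X(u),y^*}]\le0.01$. By Markov's inequality, $p_{X(u),y^*}\ge0.9$ with probability at least $0.9$ over $(u,s)$.

**Perturbed input.** The vector $u'$ is also uniform on the grid. Let $J=\{j:u'_j\in\{0,1\}\}$. Given $u'$, we have $s_j=2u'_j-1$ for $j\in J$, and the other signs are independent and uniform. For $Z\sim\mu_{X(u')}$, each of the following events has probability at least $0.99$:

- $|J|>20\sqrt k$, by Chebyshev's inequality, since $|J|$ is binomial with mean at least $40\sqrt k\ge1600$;
- $\beta_j(Z)=s_j$ for all $j\in J$, by faithfulness applied to the invariant classifier that tests this event;
- $\sum_{j\notin J}\beta_j(Z)s_j\ge-10\sqrt k$, by Chebyshev's inequality.

Together these imply $\langle\beta(Z),s\rangle>10\sqrt k$. Thus $\mathbb E\,p_{X(u'),y^*}\le0.03$, and $p_{X(u'),y^*}\le1/2$ with probability at least $0.94$.

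Some pair $(u,s)$ therefore has both $p_{X(u),y^*}\ge0.9$ and $p_{X(u'),y^*}\le1/2$. Its two inputs are at distance at most $\ell/M$. $\square$

**Choosing a coloring.** Apply (1) to the $2^{H(X)}$ orbits near $X$. It yields a quantized input $\chi$ within distance $2\delta$ of $X$ with $k(G,\chi)\ge H(X)/L(N)$. Hence $\chi$ has a refinement $\psi=(\chi,A,\xi)$, splitting each color into $48$, whose stabilizer $G_\psi$ has orbits $O_1,\dots,O_k$ with $k\ge H(X)/L(N)$.

**Constructing inputs.** Put $\delta'=\delta/1000$. In each cell, place $48$ segments of length $3\delta'$ on the line through its center parallel to the first axis. Since $48\cdot6\delta'\le\delta/3$, we can do this so that all segments are at mutual $\ell_\infty$ distance at least $3\delta'$. Assign the segments of a cell to the $48$ refinements of its color.

Define $X(u)$ by placing every row $i\in O_j$ on the segment of $\psi(i)$, at relative position $u_j$. Then $\|X(u)-X\|_\infty\le3\delta$, and the Lipschitz condition of Lemma 1 holds with $\ell=3\delta'$.

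**Constructing the invariant map.** Call $Z$ *aligned* if each row $i$ is within distance $\delta'$ of the segment of $\psi(i)$. For aligned $Z$, set $\beta_j(Z)=1$ if the mean first coordinate of the rows in $O_j$ exceeds the midpoint of their segment. Otherwise set $\beta_j(Z)=-1$.

The $\delta'$-neighborhoods of the segments are disjoint. So if both $Z$ and $\pi Z$ are aligned for some $\pi\in G$, then $\pi\in G_\psi$, and $\beta(\pi Z)=\beta(Z)$. Thus $\beta$ extends invariantly to the orbits of aligned inputs. Let it be constant elsewhere.

This map satisfies the hypothesis of Lemma 1. Hence some $\tilde X=X(u)$ has
$$R_G(\mu,\tilde X)\le\frac{180\,\delta'}{\sqrt k}\le\delta\sqrt{\frac{L(N)}{H(X)}}.\qquad\square$$

## C Proof of Theorem 3

We choose sufficiently large absolute constants $b_0$, $m_0$ and $a$, in this order, and argue by induction on $m$.

### C.1 Reduction to transitive groups

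**Lemma 2 (Chain rule).** *Let $\Omega_1,\dots,\Omega_n$ be a partition of $\Omega$ into $\Gamma$-invariant sets. Let $\Gamma_i(\chi)$ be the group induced on $\Omega_i$ by the stabilizer of $\chi|_{\Omega_1\cup\dots\cup\Omega_{i-1}}$. Put $k_i(\chi)=k(\Gamma_i(\chi),\chi|_{\Omega_i})$, with optimal marking $A_i\subsetneq\Omega_i$.*

*(a) If (1) holds with a constant $L$ in place of $L(m)$ for all groups $\Gamma_i(\chi)$, then $\sum_{[\chi]}2^{-L\sum_ik_i(\chi)}\le1$.*

*(b) If a marking $A$ satisfies $A\cap\Omega_i=A_i$, then $\Gamma_{\chi,A,\xi}$ has at least $k_i(\chi)$ orbits on $\Omega_i$ in expectation.*

*Proof.* The orbits of colorings of $\Omega_1\cup\dots\cup\Omega_i$ that extend a given orbit on $\Omega_1\cup\dots\cup\Omega_{i-1}$ correspond to the $\Gamma_i(\chi)$-orbits of colorings of $\Omega_i$. Summing over $i=n,n-1,\dots,1$ in turn gives (a). For (b), the group induced by $\Gamma_{\chi,A,\xi}$ on $\Omega_i$ is a subgroup of $\Gamma_i(\chi)$ that preserves $A_i$ and the restrictions of $\chi$ and $\xi$. $\square$

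Taking $A=\bigcup_iA_i$ gives $k(\Gamma,\chi)\ge\sum_ik_i(\chi)$. By a further induction on $|\Omega|$, it therefore suffices to treat transitive groups with $|\Omega|=m$. If $m\le m_0$, there are at most $q^{m_0}$ orbits of colorings, and (1) holds because $a\ge m_0$.

Let $m>m_0$. Choose a block system $B_1,\dots,B_n$, with $n\ge2$, such that $\Gamma$ permutes the blocks primitively. Let $b=m/n$ be the block size, where $b=1$ is allowed. Let $\Gamma^0$ be the subgroup that maps each block to itself. Its orbits have size at most $b\le m/2$.

The *profile* of a block lists how often each color of $\xi$ occurs in it. By Stirling's formula, each profile has probability $O(b^{-23/2})$. A union bound over pairs gives, for $b\ge b_0$:
$$\text{any fixed set of at most $b^3$ blocks has distinct profiles with probability at least }1-b^{-5}.\tag{4}$$

### C.2 Case 1: few blocks

Suppose $n<b^3$. Then $m<b^4$, so $b\ge b_0$. If all profiles are distinct, then $\Gamma_\xi\le\Gamma^0$. By (4),
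$$k(\Gamma,\chi)\ge k(\Gamma^0,\chi)-mb^{-5}\ge(1-1/b)\,k(\Gamma^0,\chi).$$
Moreover, $(1-1/b)L(m)\ge L(b)$, because $m\ge2b$ and $b\ge4$. Representatives of distinct $\Gamma$-orbits lie in distinct $\Gamma^0$-orbits. So (1) follows from the induction hypothesis for $\Gamma^0$.

From now on suppose $n\ge b^3$. Then $b\le m^{1/4}$ and $n\ge m^{3/4}$, and
$$2L(b)\le\tfrac34L(m).\tag{5}$$

### C.3 Case 2: the action on blocks does not contain $\mathrm{Alt}(n)$

By the Fact in Section 3.3, there is a set $I$ of block indices whose stabilizer in $\Gamma$ is $\Gamma^0$. It is nonempty and proper, and its complement has the same stabilizer.

Apply Lemma 2 to $\Gamma^0$ and the blocks. Given $\chi$, replace $I$ by its complement if necessary, so that $\sum_{i\notin I}k_i(\chi)\ge\frac12\sum_ik_i(\chi)$. Use the marking
$$A=\bigcup_{i\in I}B_i\ \cup\ \bigcup_{i\notin I}A_i .$$
Each $A_i$ is a proper subset of its block, so the fully marked blocks are exactly those in $I$. Hence $\Gamma_A\le\Gamma^0$, and Lemma 2(b) gives $k(\Gamma,\chi)\ge\frac12\sum_ik_i(\chi)$. Now (1) follows from (5) and Lemma 2(a) with $L=L(b)$.

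### C.4 Case 3: the action on blocks contains $\mathrm{Alt}(n)$

The *support* of an element of $\Gamma$ is the set of blocks in which it moves a point. We first find elements of small support.

**Lemma 3.**

*(a) Every $3$-cycle of blocks is induced by an element whose support is exactly these three blocks.*

*(b) Let $\gamma\in\Gamma$, let $B$ be a block, and let $P\ne Q$ be blocks other than $B$ outside the support of $\gamma$. Some element with support in $\{B,\gamma B,P,Q\}$ agrees with $\gamma$ on $B$.*

*Proof.* (a) Let $U$ be a set of $b+5$ blocks. The elements that map each block outside $U$ to itself form a group that induces at least $\mathrm{Alt}(U)$. Those with support in $U$ form a normal subgroup, and the quotient embeds in $S(b)^{n-|U|}$.

Every composition factor of this quotient has order at most $b!$, so none is $\mathrm{Alt}(U)$. The normal subgroup therefore permutes $U$ nontrivially. Being normal, it induces at least $\mathrm{Alt}(U)$.

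Take two such sets that share exactly one block $B$, and for each set an element supported in it that moves $B$. Their commutator induces a $3$-cycle of blocks and fixes all points outside these three blocks. Conjugation gives all other $3$-cycles.

(b) By (a), there is an element $u$ with support $\{B,P,Q\}$ and $uP=B$. The element $\gamma u\gamma^{-1}u^{-1}$ has support in $\{B,\gamma B,P,Q\}$. It agrees with $\gamma$ on $B$, because $\gamma$ fixes $P$ pointwise. $\square$

**Local maps and types.** Call a bijection between two blocks *local* if it is the restriction of an element whose support has at most four blocks. By Lemma 3, any two blocks are joined by a local map, and compositions of local maps are local. Inverses and $\Gamma$-conjugates of local maps are also local.

The *type* of a $q$-colored block is its equivalence class under local maps. The group $\Gamma$ permutes the types.

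Let $\Gamma_{\rm loc}$ consist of the elements whose restriction to every block is local. It is a normal subgroup, fixes every type, and induces at least $\mathrm{Alt}(n)$ on the blocks.

If $\gamma$ fixes $B_1$ pointwise, then $\gamma\in\Gamma_{\rm loc}$. Indeed, for a local map $f:B_1\to B$, we have $\gamma|_B=(\gamma f\gamma^{-1})\circ f^{-1}$. Since $\Gamma=\Gamma_{\rm loc}\Gamma_{B_1}$, it follows that
$$|\Gamma:\Gamma_{\rm loc}|\le b!.\tag{6}$$

**Counting colorings with given types.** Let $\Theta$ be a set of types. We claim that the colorings whose blocks have exactly the types in $\Theta$ lie in at most
$$n^{|\Theta|}q^{2b}\tag{7}$$
orbits of $\Gamma$.

There are at most $n^{|\Theta|}$ choices of multiplicities. Given these, $\Gamma_{\rm loc}$ can arrange prescribed types on $B_1,\dots,B_{n-2}$. For $i\le n-2$, every local map $B_i\to B_i$ is realized with support in $\{B_i,B_{n-1},B_n\}$. To see this, apply Lemma 3(b) once with $P,Q\notin\{B_{n-1},B_n\}$, and then with $\{P,Q\}=\{B_{n-1},B_n\}$.

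We can therefore give the first $n-2$ blocks prescribed colorings, one block at a time. Only the last two blocks remain free, which proves (7).

**The group used for induction.** Fix $\chi$, let $\Theta$ be its set of types, and write $k=k(\Gamma,\chi)$. Let $\Gamma'\ge\Gamma_{\rm loc}$ be the subgroup that fixes every type in $\Theta$. By (6), $\Gamma'/\Gamma_{\rm loc}$ is generated by at most $\log b!$ elements. So there are at most $2^{(\log b!)^2}$ possibilities for $\Gamma'$.

Let $K$ be the group induced on $B_1$ by $\Gamma'_{B_1}$. It contains all local maps $B_1\to B_1$ and preserves each $\theta\in\Theta$. Hence the colorings of $B_1$ of type $\theta$ form a single $K$-orbit, and distinct types give distinct orbits. Let $k_\theta$ be the value of $k(K,\cdot)$ on this orbit, and put
$$\Sigma=\sum_{\theta\in\Theta}k_\theta\ \ge\ |\Theta|.$$

**Lemma 4.** *If $b\ge b_0$, then $b^3\le2k$ and $\Sigma\le2k$. If $b<b_0$, then $\Sigma\le b\cdot b!\cdot k$.*

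*Proof.* By (6), each $\Gamma$-orbit of types has size at most $b!$. Hence $k\ge|\Theta|/b!$. Together with $k_\theta\le b$, this proves the last claim.

Now let $b\ge b_0$. Blocks with different profiles meet different orbits of $\Gamma_\xi$. Since $n\ge b^3$, (4) gives $k\ge b^3/2$.

By (6), we can greedily choose at most $\log b!$ blocks such that the subgroup fixing each of their types is $\Gamma'$. Mark these blocks fully. For each type $\theta\in\Theta$ not represented among them, choose one block $B_\theta$ of that type. Identify it with $B_1$ by a local map, and give it an optimal marking for $k_\theta$. Mark nothing else.

With probability at least $3/4$, the fully marked blocks have distinct profiles. This event is independent of $\xi$ on the other blocks. On this event, every element of $\Gamma_{\chi,A,\xi}$ preserves each fully marked block together with its coloring, and therefore lies in $\Gamma'$.

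Such an element cannot map $B_\theta$ to $B_{\theta'}$ for $\theta\ne\theta'$. If it preserves $B_\theta$, it acts there as an element of $K$ that preserves the coloring, the marking and $\xi$. Summing the expected numbers of orbits over the blocks $B_\theta$ gives
$$k\ge\tfrac34\,(\Sigma-b\log b!).$$
Finally, $b\log b!\le b^3/3\le\frac23k$ for $b\ge b_0$. Thus $\Sigma\le2k$. $\square$

**Summation.** For $b\ge b_0$, Lemma 4 and (5) give
$$L(b)\,\Sigma\le\tfrac34L(m)\,k.$$
The same inequality holds for $b<b_0$, by Lemma 4 and the choice of $m_0$. In both cases, $\Sigma$ and $b^3$ are $O(k)$, with constants that do not depend on $a$. Also $(\log b!)^2=O(b^3)$. For sufficiently large $a$, we obtain
$$L(m)\,k\ \ge\ \big(L(b)+\log n\big)\Sigma+(\log b!)^2+2b\log q+2.\tag{8}$$

Choose one coloring from each $\Gamma$-orbit, and group these colorings by $\Gamma'$ and $\Theta$. By (7), (8) and $\Sigma\ge|\Theta|$,
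$$\sum_{[\chi]}2^{-L(m)k(\Gamma,\chi)}\ \le\ \frac14\,2^{-(\log b!)^2}\sum_{\Gamma'}\ \sum_\Theta\ \prod_{\theta\in\Theta}2^{-L(b)k_\theta}.$$
For fixed $\Gamma'$, the group $K$ is fixed, and the sets $\Theta$ are distinct sets of $K$-orbits of colorings $\varphi$ of $B_1$. By the induction hypothesis for $K$, the inner sum is at most
$$\prod_{[\varphi]}\big(1+2^{-L(b)k(K,\varphi)}\big)\le e.$$
There are at most $2^{(\log b!)^2}$ groups $\Gamma'$, so the total is at most $e/4<1$. $\square$

## D Proof of Theorem 4

Every $T$-invariant classifier is $G$-invariant. The lower bound therefore follows from Theorem 1 and $H(X)\le H$.

For the upper bound, we add anchor points that fix the coordinate system. By Theorem 3, there is a $48q$-coloring $\psi$ with $\operatorname{orb}(G_\psi)\ge H/L(N)$. Choose $D+1$ *anchor* rows and give each its own new color. The new stabilizer is a subgroup of $G_\psi$. On the other rows it has
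$$k\ge\max\{1,\operatorname{orb}(G_\psi)-D-1\}\ge\frac{H}{(D+2)L(N)}$$
orbits.

Fix affinely independent points $a_0,\dots,a_D\in[0,1]^D$ with strictly increasing positive Euclidean norms. Let $\gamma$ be half the smallest distance among $0,a_0,\dots,a_D$. Place the anchors at these points. Place the other rows as in Appendix B, with the whole arrangement of segments scaled into $[0,\rho]^D$ for a small $\rho=\rho(D)>0$. This defines $X(u)$. As before, there is a $G$-invariant map $\beta$ that satisfies the hypothesis of Lemma 1 with tolerance $\rho\delta/1000$.

Suppose $\|Z-X(u)\|_\infty\le\delta''\le\rho$. If $\rho$ is small enough, the pairwise distances of the rows of $Z$ determine the following.

1. The anchors are exactly the rows at distance greater than $\gamma$ from every other row. This uses that there are at least two other rows.
2. The order of the anchors is given by their distance to the nearest non-anchor row.

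Every $x\in\mathbb R^D$ is a fixed affine function of the numbers $\|x-a_j\|_2^2$. Define $\hat Z$ by applying this function to the squared distances from each row of $Z$ to the identified anchors. Then
$$\|\hat Z-X(u)\|_\infty\le C'_D\,\delta''$$
for a constant $C'_D\ge1$. Set $\hat Z=0$ whenever the two steps fail to identify $D+1$ strictly ordered anchors.

The map $Z\mapsto\hat Z$ is $E(D)$-invariant and commutes with row permutations. Hence $Z\mapsto\beta(\hat Z)$ is invariant under $G\times E(D)$, and so under $T$. It satisfies the hypothesis of Lemma 1 with tolerance $\delta''=\rho\delta/(1000C'_D)$ and $\ell\le\delta$. For sufficiently large $C_D$, we conclude that
$$r^*(T,\delta/C_D)\le\frac{60\,\delta}{\sqrt k}\le C_D\,\delta\sqrt{\frac{L(N)}{H}}.\qquad\square$$
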